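\documentclass[envcountsect]{svjour3}

\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{The Game of Two Cars: Limits of an Analytical Description of the Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
M.~Buzikov and A.~Galyaev described the barrier of the game of two identical cars by formulas containing five roots of transcendental equations. This paper examines how far that description can be improved. We call a function explicit if it is built by finitely many algebraic operations, differentiations, quadratures, and solutions of linear differential equations. None of the five roots is explicit. For every capture radius, all arcs of the dispersal line have elementary parametrizations, except the central one. The projection of the central arc to the plane of positions has no explicit parametrization and no elementary implicit equation. As functions of the capture radius and the relative heading, its coordinates have no explicit formula even if all $C^\infty$ functions of one variable are allowed. After a change of parameter, one such function suffices. Finally, for a faster evader we find the guaranteed miss distance on an open set of states. There it is elementary if the ratio of the maximal turn rates is rational. If the ratio is irrational, it has no explicit formula, even with all $C^\infty$ functions of one variable.
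\end{abstract}

\section{Introduction}

R.~Isaacs introduced the game of two cars (GTC) and constructed a part of its barrier \cite{isaacs}. T.L.~Vincent et al.\ applied the barrier to collision avoidance \cite{vincent}, M.~Pachter and T.~Miloh studied its geometry \cite{pachter}, and R.~Bera et al.\ computed singular surfaces for many values of the parameters \cite{bera}. The game of two identical cars (GTIC) is due to A.W.~Merz \cite{merz}. I.~Mitchell turned Merz's solution into a test for Hamilton--Jacobi solvers \cite{mitchell}, which remains in use \cite{molu}. In \cite{bg}, M.~Buzikov and A.~Galyaev determined where the pieces of the barrier must be cut off for every capture radius $\ell$. Their conditions contain five roots $w_\ell$, $m_\ell$, $n_\ell$, $p_\ell(\theta)$, $q_\ell(\theta)$, which are found by Newton's method. They also wrote each surface of the barrier as $\ell=\ell_\mathcal{P}(\boldsymbol z)$ with an elementary function of the state $\boldsymbol z$, based their feedback controls on this form, and proposed to treat the GTC in the same way.

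Proofs that a closed form does not exist go back to J.~Liouville's work on Kepler's equation (see \cite{ritt}). M.~Rosenlicht gave an algebraic method for such equations \cite{ros69,ros76}, and A.~Khovanskii developed a topological one \cite{khovanskii}. A.~Kanel-Belov et al.\ showed that $\tan\sigma-\sigma=\lambda$ has no elementary solution \cite{kanel}. As we will see, this equation gives the head-on point of the dispersal line. R.~Jaoui and J.~Kirby \cite{jaoui} studied Kepler's equation by means of J.~Ax's theorem \cite{ax}. In control theory, a closed-form question for Witsenhausen's problem is treated in \cite{wits}. Implicit elementary equations for integrals were considered by R.H.~Risch \cite{risch}. Another line of research allows arbitrary functions of one variable. With continuous ones, every continuous function on a cube can be represented \cite{kolmogorov}. With analytic ones this fails, as A.~Ostrowski showed \cite{ostrowski}. V.K.~Beloshapka studied the resulting notion of complexity \cite{beloshapka}, and M.A.~Stepanova constructed differentially algebraic functions of infinite complexity \cite{stepanova}.

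To our knowledge, no lower bound of this kind is known for the barrier of the GTC. The unsolvability of a single equation would not give one, because a root may disappear under another parametrization or in an implicit equation. Indeed, we show that $q_\ell$ does disappear.

This paper gives lower bounds that survive such changes. For each fixed $\ell$, the planar projection of the central arc of the dispersal line has neither an explicit parametrization nor an elementary implicit equation (Theorem~\ref{th:fixed}). A part of this projection bounds the set of positions where capture is possible for some heading. None of the five roots is explicit (Theorem~\ref{th:roots}). As functions of $(\ell,\theta)$, the coordinates of the central arc are algebraically independent over a class that includes all finite superpositions of $C^\infty$ functions of one variable (Theorem~\ref{th:two}). Proposition~\ref{prop:upper} shows that the remaining simplifications are possible. For a faster evader, we exhibit a piece of the barrier that has an explicit description $\ell=\ell_\mathcal{P}(\boldsymbol z)$ if and only if the turn rates are commensurable (Theorem~\ref{th:gtc} and Proposition~\ref{prop:saddle}).

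Section~\ref{sec:problem} recalls the game and defines the classes of formulas. Section~\ref{sec:lemma} contains the algebraic tools. Section~\ref{sec:barrier} deals with identical cars and Section~\ref{sec:gtc} with unequal ones. Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Problem formulation}\label{sec:problem}

\subsection{The game and its dispersal line}

The pursuer has unit speed and unit maximal turn rate. The evader has speed $\gamma>0$ and maximal turn rate $\kappa>0$. In the pursuer's frame, the state $\boldsymbol z=(x,y,\theta)$ obeys
\begin{equation*}
\dot x=-uy+\gamma\sin\theta,\quad \dot y=-1+ux+\gamma\cos\theta,\quad \dot\theta=\kappa v-u,\qquad |u|,|v|\le1 .
\end{equation*}
Angles are measured clockwise from the $y$-axis, and capture means $x^2+y^2\le\ell^2$. The GTIC is the case $\gamma=\kappa=1$.

We will twice use a simple estimate. If the evader's velocity initially makes an angle $\alpha\in[0,\pi]$ with a fixed unit vector $e$, then its component along $e$ at time $t$ is at most
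\begin{equation}\label{eq:turn}
\gamma\cos(\alpha-\kappa t)_+,\qquad a_+=\max(a,0).
\end{equation}
Equality holds if the evader turns toward $e$ at the maximal rate and then goes straight. The same is true for the pursuer with $\gamma=\kappa=1$.

For the GTIC, we take the barrier as constructed in \cite{merz,bg}. It consists of primary surfaces $\mathcal B_\mathcal{P}^{\pm1}$ and tributary surfaces $\mathcal B_\mathcal{TS}^{\pm1}$, $\mathcal B_\mathcal{TD}^{\pm1}$, which are cut off along the dispersal line. This line is symmetric under $(x,y,\theta)\mapsto(-x,y,2\pi-\theta)$. As $\theta$ grows from zero, it first joins $\mathcal B_\mathcal{P}$ to $\mathcal B_\mathcal{TS}$. Next it joins $\mathcal B_\mathcal{P}$ to $\mathcal B_\mathcal{TD}$ if $\ell<\ell_J\approx0.671$, or $\mathcal B_\mathcal{TS}$ to $\mathcal B_\mathcal{TD}$ if $\ell>\ell_J$. On an interval around $\theta=\pi$ it joins $\mathcal B_\mathcal{TD}^{-1}$ to $\mathcal B_\mathcal{TD}^{+1}$. We call this last part the \emph{central arc}. Put
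\begin{gather*}
\xi_\ell(p)=(\ell+p)\sin\frac p2+2\cos\frac p2,\qquad \eta_\ell(p)=(\ell+p)\cos\frac p2-2\sin\frac p2,\\
c=\cos\frac\theta2,\qquad X=-x\cos\frac\theta2+y\sin\frac\theta2,\qquad Y=x\sin\frac\theta2+y\cos\frac\theta2 .
\end{gather*}
In these coordinates, the equations of the central arc from \cite[Sect.~4.3]{bg} are
\begin{equation}\label{eq:arc}
X=\xi_\ell(p)-2c=\xi_\ell(\tilde p)+2c,\qquad Y=\eta_\ell(p)=-\eta_\ell(\tilde p),
\end{equation}
where $0<p<\theta$ and $0<\tilde p<2\pi-\theta$. We denote its projection to the $(x,y)$-plane by $\Gamma_\ell$.

The root $p_\ell(\theta)$ is the number $p$ in \eqref{eq:arc}. For $\ell<\ell_J$, the root $w_\ell\in(0,2\pi)$ solves $\eta_\ell(w)+\ell=0$. The other three roots occur for $\ell>\ell_J$. The root $n_\ell$ is the value of $\theta$ for which \eqref{eq:arc} holds with $p=\theta$. The root $q_\ell(\theta)\in(0,\theta)$ solves
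\begin{equation}\label{eq:q}
(\ell+\theta)^2=\Big(2+2\cos\frac{q-\theta}2\Big)^2+\Big(\ell+q+2\sin\frac{q-\theta}2\Big)^2,
\end{equation}
and $m_\ell$ is the value of $\theta$ for which \eqref{eq:q} holds with $q=0$.

\subsection{Classes of formulas}

Throughout, ``smooth'' means $C^\infty$. Fix a point of $\mathbb R^d$, where $d\in\{1,2\}$. Let $\mathcal M$ be an algebraic closure of the fraction field of complex formal power series at this point. The partial derivatives $D_1,\dots,D_d$ extend to $\mathcal M$, and their common kernel is $\mathbb C$. A subfield of $\mathcal M$ is \emph{admissible} if it contains $\mathbb C$, is algebraically closed, and is stable under each $D_i$.

Let $K$ be admissible, and let a vector $\boldsymbol h$ with entries in $\mathcal M$ satisfy
\begin{equation}\label{eq:step}
D\boldsymbol h=A\boldsymbol h,\qquad D=\sum_i a_iD_i\ne0,
\end{equation}
where the $a_i$ and the entries of the matrix $A$ lie in $K$. Adjoin to $K$ the entries of $\boldsymbol h$ and all their partial derivatives, and let $K'$ be the algebraic closure of the result. We call $K\subset K'$ a \emph{step along $D$}. A \emph{tower} is a finite chain of steps starting from $\mathbb C$.

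\begin{definition}
The field $\mathcal E_d$ is the union of all towers. A smooth function is \emph{explicit} at the given point if its Taylor series lies in $\mathcal E_d$.
\end{definition}

Any tower can be prolonged to contain a given finite subset of $\mathcal E_d$. The field $\mathcal E_1$ is closed under algebraic operations, exponentials, logarithms, and primitives. It is also closed under substitution into Bessel functions, hypergeometric functions, and other solutions of linear equations with rational coefficients.

The field $\mathcal E_2$ allows much more. If $g$ is real and explicit, then so is $\varphi(g)$ for \emph{every} smooth $\varphi$. Indeed, $\varphi(g)$ is annihilated by $D=(D_2g)D_1-(D_1g)D_2$, and its Taylor series is constant if $D=0$. Thus $\mathcal E_2$ covers every formula that uses finitely many exact tables of smooth functions of one variable.

\begin{definition}\label{def:elem}
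A function is \emph{elementary} near a point of the plane if it occurs in a finite list $h_1=x$, $h_2=y$, $h_3,\dots$ of complex-valued functions analytic near that point. Each further term must be algebraic over the field generated by the preceding terms over $\mathbb C$, or be the exponential or a logarithm of one of them.
\end{definition}

Our negative results hold at every point. They therefore also apply to formulas that distinguish finitely many cases on subintervals or subdomains.

\section{Main lemma}\label{sec:lemma}

We write $\operatorname{td}(N/K)$ for the transcendence degree, omitting $K$ if $K=\mathbb C$. The derivations of $N$ that vanish on $K$ form the space $\operatorname{Der}(N/K)$.

We use two published results. The first is \emph{Ax's theorem} \cite{ax}: if power series $f_1,\dots,f_k$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then
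\begin{equation*}
\operatorname{td}\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ge k+1 .
\end{equation*}
The second is the following lemma \cite[Prop.~4]{ros76}.

\begin{lemma}\label{lem:ros}
Let $\mathbb C\subset K\subset N$ be algebraically closed fields, $f\in N$, $g_j\in N\setminus\{0\}$, and let $c_1,\dots,c_k\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\partial f+\sum c_j\,\partial g_j/g_j=0$ for all $\partial\in\operatorname{Der}(N/K)$, then $f$ and all $g_j$ lie in $K$.
\end{lemma}

The conclusion $f\in K$ holds for arbitrary complex $c_j$, since they are integer combinations of numbers independent over $\mathbb Q$.

The next lemma is a version of Liouville's principle, in the spirit of \cite{ros69}, for the steps \eqref{eq:step}. The generic fundamental matrix in its proof is a standard device of differential Galois theory.

\begin{lemma}\label{lem:main}
Let $K\subset K'$ be a step along $D$. Let $f\in K'$, $g_j\in K'\setminus\{0\}$, and let $c_j\in\mathbb C$ be linearly independent over $\mathbb Q$. If
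\begin{equation}\label{eq:rel}
Df+\sum c_j\,Dg_j/g_j=0,
\end{equation}
then $Df$ and all $Dg_j/g_j$ lie in $K$.
\end{lemma}
\begin{proof}
Let $\boldsymbol H$ consist of the partial derivatives of $\boldsymbol h$ up to order $r$, with $r$ so large that $f$ and the $g_j$ are algebraic over $K(\boldsymbol H)$. The commutator of $D$ with a partial derivative of order at most $r$ has order at most $r$ and coefficients in $K$. Hence $D\boldsymbol H=B\boldsymbol H$ for a matrix $B$ over $K$.

Take a square matrix $Z$ of indeterminates over $\mathcal M$ and put $DZ=BZ$. Let $L$ and $N$ be the algebraic closures of $K(Z)$ and $K(Z,\boldsymbol H)$ in an algebraic closure of $\mathcal M(Z)$. Since $L\cap\mathcal M=K$, it suffices to show that $Df$ and $Dg_j/g_j$ lie in $L$.

Let $C$ be the kernel of $D$ in $N$, and let $C_0=C\cap L$. Both fields are algebraically closed. The entries of $Z^{-1}\boldsymbol H$ lie in $C$, so $N$ is algebraic over $LC$. Moreover, $L$ and $C$ are linearly disjoint over $C_0$. Indeed, take a shortest $L$-linear relation among given elements of $C$, with one coefficient equal to $1$. Applying $D$ shows that all its coefficients lie in $C_0$. A transcendence basis $\boldsymbol t=(t_1,\dots,t_m)$ of $C/C_0$ is therefore also one of $N/L$. The derivations $\partial_i=\partial/\partial t_i$ span $\operatorname{Der}(N/L)$. They commute with $D$, because the commutators vanish on $L(\boldsymbol t)$. Applying $\partial_i$ to \eqref{eq:rel} gives
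\begin{equation}\label{eq:const}
\partial_if+\sum c_j\,\partial_ig_j/g_j\in C .
\end{equation}

Let $G$ be the group of field automorphisms of $N$ that fix $C$ pointwise and map $L$ onto itself. Every $\phi\in G$ commutes with the $\partial_i$ and fixes the elements \eqref{eq:const}. Lemma~\ref{lem:ros}, applied to $\phi f-f$ and $\phi g_j/g_j$, shows that these lie in $L$. Consequently $\partial_if$ and $\partial_ig_j/g_j$ are fixed by $G$.

We claim that any element fixed by $G$ lies in $C$. The coefficients of its minimal polynomial over $L(\boldsymbol t)$ are fixed by $G$. By linear disjointness, every automorphism of $L/C_0$ extends to an element of $G$, and the fixed field of all these automorphisms in $L$ is $C_0$. Writing each coefficient as a reduced fraction with a normalized denominator, we see that it lies in $C_0(\boldsymbol t)$. The claim follows.

Thus $\partial_i(Df)=D(\partial_if)=0$ and $\partial_i(Dg_j/g_j)=D(\partial_ig_j/g_j)=0$ for all $i$. Hence $Df$ and $Dg_j/g_j$ lie in $L$. \qed
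\end{proof}

We need two consequences for tangents. If $f$ is a power series and $T=\tan f$, then $g=e^{2\mathrm if}=(1+\mathrm iT)/(1-\mathrm iT)$. For any $\partial\in\operatorname{Der}(\mathcal M/\mathbb C)$ we have $\partial T/(1+T^2)=\partial g/(2\mathrm ig)$ and
\begin{equation}\label{eq:comm}
D_i\partial f=\partial D_if+[D_i,\partial]f,\qquad
D_i\frac{\partial T}{1+T^2}=\partial D_if+\frac{[D_i,\partial]T}{1+T^2}.
\end{equation}
If $\partial$ vanishes on an admissible field, so does $[D_i,\partial]$.

\begin{lemma}\label{lem:shift}
Let $f_1,\dots,f_k\in\mathcal E_1$ be power series and $T_j=\tan f_j$. Let $K_*$ be a field of a tower that does not contain all $f_j$ and $T_j$. Then some $\partial\in\operatorname{Der}(\mathcal M/K_*)$ satisfies
\begin{equation*}
\partial f_j=\varepsilon_j,\qquad \partial T_j=\varepsilon_j'(1+T_j^2),
\end{equation*}
where $\varepsilon_j,\varepsilon'_j$ are complex numbers, not all zero.
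\end{lemma}
\begin{proof}
Prolong the tower from $K_*$, and take the first step $K\subset K'$ after which it contains all $f_j$ and $T_j$. Here $D$ is a multiple of $D_1$, so $D_1f_j\in K$ by Lemma~\ref{lem:main}. The vectors $(\partial f_j,\partial T_j/(1+T_j^2))_j$ with $\partial\in\operatorname{Der}(\mathcal M/K)$ form a nonzero subspace of $\mathcal M^{2k}$. By \eqref{eq:comm}, it is stable under $D_1$. Choose a nonzero vector in it with the fewest nonzero entries, one of them equal to $1$. Its derivative has fewer nonzero entries and so vanishes. \qed
\end{proof}

\begin{lemma}\label{lem:one}
Let $K$ be admissible, let $f_1,f_2$ be power series, and let $T_j=\tan f_j$. Suppose that $\operatorname{td}(K(f_1,f_2,T_1,T_2)/K)=1$. Then there is a nonzero pair $(k_1,k_2)\in\mathbb C^2$ such that
\begin{equation*}
k_1f_1+k_2f_2\in K,\qquad k_1\frac{\partial T_1}{1+T_1^2}+k_2\frac{\partial T_2}{1+T_2^2}=0\quad\text{for all }\partial\in\operatorname{Der}(\mathcal M/K).
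\end{equation*}
\end{lemma}
\begin{proof}
On $K(f_1,f_2,T_1,T_2)$, all these derivations are multiples of one of them, say $\partial$. In particular, $[D_i,\partial]=\nu_i\partial$ there, with $\nu_i\in\mathcal M$. By \eqref{eq:comm}, the elements $e_j=\partial f_j-\partial T_j/(1+T_j^2)$ satisfy $D_ie_j=\nu_ie_j$. So either $e_1=0$ or $e_2/e_1\in\mathbb C$. In both cases $k_1e_1+k_2e_2=0$ for a nonzero complex pair. The remark after Lemma~\ref{lem:ros} gives $k_1f_1+k_2f_2\in K$, and the second assertion follows by subtraction. \qed
\end{proof}

\section{Barrier}\label{sec:barrier}

In this section $\gamma=\kappa=1$.

\subsection{Possible simplifications}

The system \eqref{eq:arc} separates in the variables
\begin{equation*}
\lambda=\frac\ell2,\qquad \sigma=\frac{p+\tilde p}4,\qquad \delta=\frac{p-\tilde p}4,\qquad |\delta|<\sigma<\frac\pi2 .
\end{equation*}
Put $S=\tan\sigma$, $T=\tan\delta$, and $\mu=\cos\delta/\cos\sigma=\sqrt{(1+S^2)/(1+T^2)}$. The addition formulas give
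\begin{align*}
\eta_\ell(p)+\eta_\ell(\tilde p)&=4\cos\sigma\cos\delta\,[\lambda+\sigma-S(1+\delta T)],\\
\xi_\ell(p)-\xi_\ell(\tilde p)&=4\cos\sigma\cos\delta\,[(\lambda+\sigma)T+\delta S-ST].
\end{align*}
The left sides equal $0$ and $4c$. Therefore
\begin{equation}\label{eq:sep}
\lambda=S(1+\delta T)-\sigma,\qquad c=\delta S/\mu .
\end{equation}
Averaging the two expressions for each of $X$ and $Y$ in \eqref{eq:arc}, we obtain
\begin{equation}\label{eq:xy}
\begin{gathered}
X=2\mu(1+\delta T),\qquad Y=2\mu\Big(\delta\,\frac{1-S^2T^2}{1+S^2}-T\Big),\\
x=-cX+\sqrt{1-c^2}\,Y,\qquad y=\sqrt{1-c^2}\,X+cY .
\end{gathered}
\end{equation}
We will also use the identities
\begin{equation}\label{eq:inv}
\xi_\ell(p)^2+\eta_\ell(p)^2=(\ell+p)^2+4,\qquad \xi_\ell(p)+\mathrm i\eta_\ell(p)=\big(2+\mathrm i(\ell+p)\big)e^{-\mathrm ip/2}.
\end{equation}
Averaging the first one over $p$ and $\tilde p$ yields
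\begin{equation}\label{eq:range}
x^2+y^2=4\big[(\lambda+\sigma)^2+\delta^2+1-c^2\big].
\end{equation}
The Jacobian of \eqref{eq:sep} is
\begin{equation*}
\frac{\partial(\lambda,c)}{\partial(\sigma,\delta)}=\frac S\mu\big[(\lambda+\sigma)^2-\delta^2\big]>0 .
\end{equation*}
Hence $(\sigma,\delta)\mapsto(\ell,\theta)$ is a local analytic change of coordinates. For fixed $\ell$, the right side of the first equation in \eqref{eq:sep} grows from $0$ to $\infty$ with a positive $\sigma$-derivative. It defines $\sigma$ as an even, nonconstant, analytic function of $\delta\in(-\pi/2,\pi/2)$.

Equation \eqref{eq:q} also simplifies. With $\rho=(\theta-q)/4\in(0,\pi/2)$ it is linear in $\ell+\theta$, and it gives
\begin{equation}\label{eq:H}
\ell+\theta=H(\rho),\qquad H(\rho)=2\rho+\sin2\rho+\frac{(1+\cos2\rho)^2}{2\rho+\sin2\rho}.
\end{equation}

\begin{proposition}\label{prop:upper}
For each fixed $\ell$, every arc of the dispersal line other than the central one has an elementary parametrization. Each half of the central arc is parametrized by elementary functions and one further function of one variable, the same for all $\ell$.
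\end{proposition}
\begin{proof}
For the arcs adjacent to $\mathcal B_\mathcal{P}$, the formulas of \cite{bg} are elementary in $\theta$, since $w_\ell$ is a constant. For the arc joining $\mathcal B_\mathcal{TS}$ to $\mathcal B_\mathcal{TD}$ they are elementary in $\theta$ and $q$. By \eqref{eq:H}, we may take $\theta=H(\rho)-\ell$ and $q=\theta-4\rho$. For the central arc, let $\chi$ be the inverse of $\delta\mapsto\delta\tan\delta$ on $[0,\pi/2)$. Then $\delta=\pm\chi((\lambda+\sigma)\cot\sigma-1)$, and \eqref{eq:sep}--\eqref{eq:xy} express the state through $\sigma$. \qed
\end{proof}

\subsection{Fixed capture radius}

We first explain the meaning of $\Gamma_\ell$. The \emph{danger zone} is the set of positions $(x,y)$ from which the pursuer can force capture for at least one heading $\theta$. It is the set that a warning system must recognize if it does not know the relative heading. At $\theta=\pi$ we have $\delta=0$ and $\sigma=\sigma_*$, where $\tan\sigma_*-\sigma_*=\lambda$. The corresponding point of $\Gamma_\ell$ is $(0,y_*)$ with $y_*=2/\cos\sigma_*$.

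\begin{proposition}\label{prop:zone}
Near $(0,y_*)$, the boundary of the danger zone is $\Gamma_\ell$.
\end{proposition}
\begin{proof}
Let $\alpha=\pi/2-\sigma_*$ and $\psi(a)=a-\sin a$. Start from $(0,y_*)$ with $\theta\ne\pi$. One of the two unit vectors at the angle $\alpha$ to the $y$-axis makes an angle $\beta<\pi-\alpha$ with the evader's velocity. Let the evader turn toward it and then go straight. By \eqref{eq:turn}, the separation along this vector never falls below
\begin{equation*}
y_*\cos\alpha-(\psi(\beta)-\psi(\alpha))_+>2\tan\sigma_*-\psi(\pi-\alpha)+\psi(\alpha)=\ell .
\end{equation*}
The margin is uniform for $\theta$ outside any neighborhood of $\pi$. So only headings near $\pi$ matter for positions near $(0,y_*)$.

By \cite{bg}, near $(0,y_*,\pi)$ the capture set is the wedge bounded by the surfaces $\mathcal B_\mathcal{TD}^{\pm1}$. Their outward normals at this point are $(\mp\cos\sigma_*,\,\sin\sigma_*,\,\pm(1+\sin\sigma_*))$. The wedge thus lies below two graphs $y=y_\pm(x,\theta)$, one strictly increasing and the other strictly decreasing in $\theta$. The maximum of $\min(y_+,y_-)$ over $\theta$ is attained where the graphs meet, that is, on the central arc. \qed
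\end{proof}

The remaining results on the central arc use only equations \eqref{eq:arc}. Put $F=\mathbb C(\sigma,\delta,S,T)$.

\begin{lemma}\label{lem:fibre}
Fix $\ell>0$, and regard all quantities as analytic functions along the central arc near any of its points.
\begin{itemize}
\item[(a)] The functions $\sigma,\delta$ are linearly independent modulo constants, and $S,T,\delta$ are algebraically independent.
\item[(b)] The functions $x,y$ are algebraically independent and algebraic over $F$. In particular, $\operatorname{td}(F(x,y)/\mathbb C(x,y))=1$.
\item[(c)] If $(k_1,k_2)\in\mathbb C^2$ is nonzero, then $b=k_1\sigma+k_2\delta$ is transcendental over $\mathbb C(x,y)$. If $k_1,k_2$ are integers, so is $e^{\mathrm ib}$.
\end{itemize}
\end{lemma}
\begin{proof}
The linear independence holds because $\sigma$ is an even nonconstant analytic function of $\delta$. Ax's theorem gives $\operatorname{td}F\ge3$, and $F=\mathbb C(S,T,\delta)$ by \eqref{eq:sep}. This proves (a).

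Now treat $S,T,\delta$ as independent real variables on the connected domain $\Omega=\{S>0,\ |\delta|S<\mu\}$. Formulas \eqref{eq:sep}--\eqref{eq:xy} extend $\sigma,c,x,y$ to analytic algebraic functions on $\Omega$. We extend $e^{\mathrm i\sigma}$ and $e^{\mathrm i\delta}$ as the algebraic functions $e^{\mathrm i\arctan S}$ and $e^{\mathrm i\arctan T}$. A nonzero analytic algebraic function cannot vanish on the arc. Otherwise the constant term of its minimal equation would be a nonzero polynomial in $S,T,\delta$ vanishing there, contrary to (a). So the same algebraic relations hold on the arc and on $\Omega$. In particular, \eqref{eq:range} holds on $\Omega$.

At the point $(S,T,\delta)=(1/\sqrt3,0,0)$ of $\Omega$, we compute
\begin{equation*}
\mathrm dx=(\mathrm d\delta-4\,\mathrm dT)/\sqrt3,\qquad \mathrm dy=\mathrm dS .
\end{equation*}
These differentials are independent, which proves (b). The level curve of $(x,y)$ through this point is parametrized by $\delta$. On it $T=\delta/4+O(\delta^2)$ and $c=\delta/2+O(\delta^2)$. Then \eqref{eq:range} and \eqref{eq:sep} give
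\begin{equation*}
(\lambda+\sigma)^2=\frac13-\frac34\delta^2+O(\delta^3),\qquad S^2=\frac13-\frac{11}{12}\delta^2+O(\delta^3).
\end{equation*}
Thus $\delta$ and $\arctan T$ vary at exactly first order, while $\sigma$ and $\arctan S$ vary at exactly second order. Neither $k_1\sigma+k_2\delta$ nor $k_1\arctan S+k_2\arctan T$ is constant on the level curve. But a function $h$ algebraic over $\mathbb C(x,y)$ satisfies $\mathrm dh\wedge\mathrm dx\wedge\mathrm dy=0$ on $\Omega$ and so is constant on this curve. This proves (c). \qed
\end{proof}

By a parametrization of a piece of $\Gamma_\ell$ we mean a substitution $\theta=\theta(s)$, smooth and with nonzero derivative. The function $\theta(s)$ itself need not be explicit.

\begin{theorem}\label{th:fixed}
Let $\ell>0$ be fixed.
\begin{itemize}
\item[(i)] In no parametrization of a piece of $\Gamma_\ell$ are both $x(s)$ and $y(s)$ explicit at a point.
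\item[(ii)] No nonzero elementary function of $(x,y)$ vanishes on a piece of $\Gamma_\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Substituting the Taylor series of $\theta(s)$ preserves algebraic dependence and independence, so Lemma~\ref{lem:fibre} applies. Suppose that $x,y\in\mathcal E_1$. If $F\not\subset\mathcal E_1$, then $\operatorname{td}(\mathcal E_1F/\mathcal E_1)=1$ by (b). Lemma~\ref{lem:one} gives a nontrivial combination $b=k_1\sigma+k_2\delta\in\mathcal E_1$. By (b) and (c), $F$ is algebraic over $\mathbb C(x,y,b)\subset\mathcal E_1$, a contradiction. Hence $F\subset\mathcal E_1$.

Apply Lemma~\ref{lem:shift} to $\sigma,\delta$ with $K_*=\mathbb C$. The resulting derivation turns the first equation of \eqref{eq:sep} into
\begin{equation}\label{eq:var}
\varepsilon_1'(1+S^2)(1+\delta T)+\varepsilon_2ST+\varepsilon_2'\,\delta S(1+T^2)-\varepsilon_1=0 .
\end{equation}
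The left side is a nonzero polynomial in $S,T,\delta$. This contradicts (a).

(ii) The counting below follows the argument of F.-C.~Lin and T.Y.~Chow for closed-form numbers \cite{lin,chow}, with Ax's theorem in place of Schanuel's conjecture. Suppose that such a function exists, and take its list from Definition~\ref{def:elem}. Let $m$ be least such that a nonzero element of $\mathbb C[h_1,\dots,h_m]$ vanishes on the curve. By (b), $m\ge3$. Restriction to the curve is injective on $R=\mathbb C[h_1,\dots,h_{m-1}]$. The term $h_m$ is transcendental over $R$: otherwise the minimal equation of the vanishing element would have a nonzero constant term in $R$ that vanishes on the curve. The restriction of $h_m$, however, is algebraic over the restriction of $R$.

Let $k\ge1$ be the number of terms among $h_3,\dots,h_m$ that are transcendental over their predecessors. The $j$th such term is one member of a pair $a_j,e^{a_j}$, and the other member is a predecessor. Let $L_j$ be the field generated over $\mathbb C$ by the restrictions of $x,y,a_1,e^{a_1},\dots,a_j,e^{a_j}$. On the curve, one of $a_j,e^{a_j}$ is algebraic over $L_{j-1}$, and for $j=k$ both are. Therefore
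\begin{equation}\label{eq:count}
\operatorname{td}L_j\le j+2,\qquad \operatorname{td}L_k\le k+1 .
\end{equation}

The restrictions of $a_1,\dots,a_k$ are independent over $\mathbb Q$ modulo constants. Indeed, suppose that $a=\sum_{l\le j}r_la_l$ is constant on the curve, with integers $r_l$ and $r_j\ne0$. If $a_j$ is the predecessor in its pair, then $a\in R$. Otherwise $e^a$ is a quotient of elements of $R$. In either case injectivity shows that $a$ is constant in a neighborhood. Then both $a_j$ and $e^{a_j}$ are algebraic over the earlier pairs, contrary to their choice.

By (b) and \eqref{eq:count}, $\operatorname{td}(L_kF)\le k+2$. So Ax's theorem shows that $\mathrm i\sigma,\mathrm i\delta,a_1,\dots,a_k$ are dependent over $\mathbb Q$ modulo constants. Let $j$ be least such that $\mathrm i\sigma,\mathrm i\delta,a_1,\dots,a_j$ are dependent. By (a), $j\ge1$. Ax's theorem and \eqref{eq:count} give
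\begin{equation*}
\operatorname{td}(L_{j-1}F)\ge j+2>\operatorname{td}L_{j-1},
\end{equation*}
so $F$ is not algebraic over $L_{j-1}$. On the other hand, the dependence reads $\mathrm ib=\sum_{l\le j}r_la_l+\mathrm{const}$, where $b=k_1\sigma+k_2\delta$, all coefficients are integers, and $(k_1,k_2)\ne0$. Hence $b$ or $e^{\mathrm ib}$ is algebraic over $L_{j-1}$. By (b) and (c), so is $F$. This is a contradiction. \qed
\end{proof}

\subsection{The five roots}

\begin{theorem}\label{th:roots}
The roots $w_\ell$, $m_\ell$, $n_\ell$ are nowhere explicit as functions of $\ell$. For each fixed $\ell$ for which they are defined, $p_\ell(\theta)$ and $q_\ell(\theta)$ are nowhere explicit as functions of $\theta$.
\end{theorem}
\begin{proof}
For $p_\ell$, this follows from \eqref{eq:arc} and Theorem~\ref{th:fixed}(i).

For $w_\ell$, $m_\ell$, $q_\ell$, put $\rho=w_\ell/4$, $m_\ell/4$, $(\theta-q_\ell)/4$, respectively. The defining equations become
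\begin{equation*}
\ell=2\tan\rho-2\rho(1-\tan^2\rho),\qquad \ell=H(\rho)-4\rho,\qquad \theta=H(\rho)-\ell .
\end{equation*}
Each has the form $s=\Phi(\rho,Q)$, where $s$ is the independent variable, $Q=\tan\rho$, and $\Phi$ is a rational function that depends on both arguments. The series $\rho$ is nonconstant, so $\rho$ and $Q$ are algebraically independent. If $\rho$ were explicit, Lemma~\ref{lem:shift} with $K_*=\overline{\mathbb C(s)}$ would give the identity $\varepsilon\Phi_\rho+\varepsilon'(1+Q^2)\Phi_Q=0$. Both constants are nonzero, since $\Phi$ depends on both arguments. Then $\Phi(\varepsilon t,\tan\varepsilon't)$ is constant in $t$. This is impossible, because $t$ and $\tan\varepsilon't$ are algebraically independent.

If $n_\ell$ is explicit, then so are $\tilde p$, $\sigma$, and $\delta$, by \eqref{eq:arc} and \eqref{eq:inv}. The condition $p=\theta$ gives $c=\cos(\sigma+\delta)$, and \eqref{eq:sep} turns this into $1/S=\delta(1+T^2)+T$. The series $\delta$ is nonconstant, since otherwise $\sigma$ and $\ell$ would be constant. Thus $\delta$ and $T$ are algebraically independent. Lemma~\ref{lem:shift} with $K_*=\overline{\mathbb C(\ell)}$ gives
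\begin{equation*}
-\varepsilon_1'\big[1+(\delta(1+T^2)+T)^2\big]=(1+T^2)\big[\varepsilon_2+\varepsilon_2'(1+2\delta T)\big].
\end{equation*}
Comparing powers of $\delta$ yields $\varepsilon_1'=\varepsilon_2'=\varepsilon_2=0$. Equation \eqref{eq:var} holds here too and gives $\varepsilon_1=0$, a contradiction. \qed
\end{proof}

\subsection{Variable capture radius}

Four of the roots reduce to functions of one variable: $w_\ell$, $m_\ell$, $n_\ell$ by definition, and $q_\ell(\theta)$ by \eqref{eq:H}. We now show that the fifth does not. All quantities are regarded as functions of $(\ell,\theta)$.

\begin{theorem}\label{th:two}
At every point of their domain, the coordinates $x(\ell,\theta)$ and $y(\ell,\theta)$ of the central arc are algebraically independent over $\mathcal E_2$. In particular, none of $x$, $y$, the range $\sqrt{x^2+y^2}$, the bearing, and $p_\ell(\theta)$ is a finite superposition of algebraic functions and smooth functions of one variable.
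\end{theorem}
\begin{proof}
Now $\sigma,\delta$ are local coordinates, so $\operatorname{td}F=4$. Let $K$ be an admissible field containing $\lambda$ and $c$. Since $\lambda,c^2\in F$ are algebraically independent, $\operatorname{td}(KF/K)\le2$. We first show that this degree cannot equal $1$.

Suppose that it does, and take $\partial\in\operatorname{Der}(\mathcal M/K)$ that does not vanish on $F$. By Lemma~\ref{lem:one}, there are nonzero pairs $(a,b)\in\mathbb C^2$ and $(\varepsilon,\varepsilon')\in\mathcal M^2$ with
\begin{equation*}
(\partial\sigma,\partial\delta)=\varepsilon(a,b),\qquad \Big(\frac{\partial S}{1+S^2},\frac{\partial T}{1+T^2}\Big)=\varepsilon'(a,b).
\end{equation*}
By \eqref{eq:sep}, the conditions $\partial c/c=0$ and $\partial\lambda=0$ read
\begin{align*}
\varepsilon\,b/\delta+\varepsilon'(a/S+bT)&=0,\\
\varepsilon(bST-a)+\varepsilon'\big[a(1+S^2)(1+\delta T)+b\,\delta S(1+T^2)\big]&=0 .
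\end{align*}
The determinant of this system is
\begin{equation*}
ab(1+S^2)(1/\delta+T)+b^2S+a^2/S .
\end{equation*}
It is nonzero because $S,T,\delta$ are algebraically independent over $\mathbb C$. This contradiction shows that $\operatorname{td}(KF/K)\in\{0,2\}$.

Suppose now that $x,y$ are algebraically dependent over $\mathcal E_2$. By \eqref{eq:arc} and \eqref{eq:inv}, the elements $p,\tilde p,e^{\mathrm ip/2},e^{\mathrm i\tilde p/2}$ are algebraic over $\mathcal E_2(x,y)$. Hence $\operatorname{td}(\mathcal E_2F/\mathcal E_2)\le1$, and so $F\subset\mathcal E_2$.

The field $\overline{\mathbb C(\ell,\theta,c)}$ is reached by a tower. It has transcendence degree $3$ and so does not contain $F$. Prolong the tower, and take the first step $K\subset K'$ with $F\subset K'$. Then $\operatorname{td}(KF/K)=2$. If the step is along $D$, Lemma~\ref{lem:main} gives $D\sigma,D\delta\in K$. They are not both zero, since $\sigma,\delta$ are local coordinates. With $Q=1/\delta+T$, equation \eqref{eq:sep} yields
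\begin{equation*}
\frac{Dc}c=\frac{D\sigma}S+Q\,D\delta,\qquad c^2(1+S^{-2})=\delta^2+(Q\delta-1)^2 .
\end{equation*}
The first relation shows that $\operatorname{td}(K(S,Q)/K)\le1$. The second is a quadratic equation for $\delta$ with leading coefficient $1+Q^2\ne0$. So $\delta$, and with it $T$ and $\sigma$, are algebraic over $K(S,Q)$. Thus $\operatorname{td}(KF/K)\le1$, a contradiction.

An explicit formula for any of the listed quantities would give an algebraic relation between $x$ and $y$ over $\mathcal E_2$. \qed
\end{proof}

\section{State-vector description for unequal cars}\label{sec:gtc}

We turn to the form $\ell=\ell_\mathcal{P}(\boldsymbol z)$ used for the feedback controls in \cite{bg}. A primary surface of the GTC consists of states from which a motion with constant controls $u,v\in\{-1,+1\}$ touches the capture circle. By symmetry, we take $u=1$ and put $k=v\kappa$. Fix the frame in which the pursuer starts, and write a point $(x,y)$ as $y+\mathrm ix$. The evader's position relative to the pursuer is
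\begin{equation*}
r(t)=\omega+\mathrm ie^{\mathrm it}-\frac{\mathrm i\gamma}k e^{\mathrm i(\theta+kt)},\qquad \omega=y+\mathrm ix-\mathrm i+\frac{\mathrm i\gamma}ke^{\mathrm i\theta}.
\end{equation*}
Let $f(t)=|r(t)|^2$. Consider an analytic branch $\tau=\tau(\boldsymbol z)$ of times of closest approach with
\begin{equation}\label{eq:regular}
f'(\tau)=0,\qquad f''(\tau)>0,\qquad r(\tau)\ne0,\qquad \dot r(\tau)\ne0 .
\end{equation}
The primary surfaces are the level sets of $\ell_\mathcal{P}(\boldsymbol z)=|r(\tau)|$.

\begin{theorem}\label{th:gtc}
Let $\gamma>0$, and assume \eqref{eq:regular}. If $\kappa$ is rational, then $\ell_\mathcal{P}$ is an algebraic function of $x$, $y$, $\cos\theta$, $\sin\theta$. If $\kappa$ is irrational, then for every fixed $\theta$ the function $(x,y)\mapsto\ell_\mathcal{P}(x,y,\theta)$ is nowhere explicit.
\end{theorem}
\begin{proof}
If $k=m/n$, then $f$ and $f'$ are nonzero Laurent polynomials in $e^{\mathrm it/n}$. Their coefficients are polynomials in $x,y,e^{\pm\mathrm i\theta}$. This proves the first assertion.

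Let $k$ be irrational, and fix $\theta$. Put $U=e^{\mathrm i\tau}$, $W=e^{\mathrm i(\theta+(k-1)\tau)}$, and $\beta=\gamma(1-1/k)\ne0$. The equation $f'(\tau)=0$ is
\begin{equation}\label{eq:quad}
A_+U+A_0+A_-U^{-1}=0,
\end{equation}
where
\begin{equation*}
A_+=\bar\omega(\gamma W-1),\qquad A_0=-\mathrm i\beta(W-W^{-1}),\qquad A_-=\omega(\gamma W^{-1}-1).
\end{equation*}
Here $A_+\ne0$, because $\dot r(\tau)=U(\gamma W-1)\ne0$. Since $1,\omega,\bar\omega$ are linearly independent functions of $(x,y)$, equation \eqref{eq:quad} shows that $\tau$ is not constant. So $U$ and $W$ are not constant either.

Suppose that $\ell_\mathcal{P}\in\mathcal E_2$. As $f'(\tau)=0$, the gradient of $\ell_\mathcal{P}^2$ in $(x,y)$ is the vector $2r(\tau)$. Hence $r=r(\tau)$ and $\bar r$ lie in $\mathcal E_2$. From $r-\omega=\mathrm iU(1-\gamma W/k)\ne0$ we obtain the nontrivial equation
\begin{equation*}
(r-\omega-\mathrm iU)(\bar r-\bar\omega+\mathrm iU^{-1})=\gamma^2/k^2
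\end{equation*}
for $U$. Therefore $U,W\in\mathcal E_2$.

We have $D_iW/W+(1-k)D_iU/U=0$ for $i=1,2$. By Lemma~\ref{lem:ros} with $K=\mathbb C$, the elements $U,W$ cannot both lie in $\overline{\mathbb C(x,y)}$. Prolong a tower from this field, and take the first step $K\subset K'$ with $U,W\in K'$. By \eqref{eq:quad}, $W\notin K$. If the step is along $D$, Lemma~\ref{lem:main} gives $DU=aU$ and $DW=bW$, where $a\in K$ and $b=(k-1)a$.

With $\zeta=W+W^{-1}$, the discriminant of \eqref{eq:quad} is
\begin{equation*}
A_0^2-4A_+A_-=-\beta^2(\zeta^2-4)-4\omega\bar\omega(1+\gamma^2-\gamma\zeta).
\end{equation*}
This quadratic in $\zeta$ has distinct roots, because $\omega\bar\omega$ is transcendental over $\mathbb C$. It does not vanish at $\zeta=-2$. So it has a simple root other than $\pm2$, which gives a simple zero in $W$. The discriminant is therefore not a square in $K(W)$, and $U$ has degree $2$ over $K(W)$.

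Applying $D$ to \eqref{eq:quad} must then give a proportional equation:
\begin{equation*}
\frac{DA_+}{A_+}+a=\frac{DA_0}{A_0}=\frac{DA_-}{A_-}-a .
\end{equation*}
The middle term is $b(W^2+1)/(W^2-1)$. The left one is $D\bar\omega/\bar\omega+a+b\gamma W/(\gamma W-1)$, which has no pole at $W=-1$. Thus $b=0$ and $a=0$. It follows that $D\bar\omega=D\omega=0$, so $D=0$. This is a contradiction. \qed
\end{proof}

A primary surface need not belong to the barrier. We show that for a faster evader a part of it always does.

\begin{proposition}\label{prop:saddle}
Let $\gamma>1$, $\kappa>0$, and $\ell>0$. There is an open set of states, containing a state with $\ell_\mathcal{P}=\ell$, on which \eqref{eq:regular} holds for $u=v=1$ and $\ell_\mathcal{P}$ is the guaranteed miss distance. That is, the evader can keep the distance at least $\ell_\mathcal{P}$ forever, and the pursuer can make it at most $\ell_\mathcal{P}$.
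\end{proposition}
\begin{proof}
Put $\alpha_0=\arccos(1/\gamma)$. Choose $\alpha_P,\tau>0$ so small that $\varepsilon=\alpha_P+\tau$ satisfies
\begin{equation}\label{eq:small}
\varepsilon<\frac\pi2,\qquad \kappa\varepsilon<\frac{\alpha_0}2,\qquad \varepsilon<\gamma\kappa\sin\frac{\alpha_0}2,\qquad \gamma\kappa\varepsilon^2<\ell\sin\frac{\alpha_0}2 .
\end{equation}
Define $\alpha_E\in(\alpha_0,\pi/2)$ by $\gamma\cos\alpha_E=\cos\alpha_P$. Consider a motion with $u=v=1$ on $[0,\tau]$ that ends at $r(\tau)=\ell e$. Here the unit vector $e$ lies at the clockwise angles $\alpha_P$ and $\alpha_E$ from the final velocities of the pursuer and the evader. We examine the initial state of this motion.

Let the evader turn toward $e$ and then go straight. By \eqref{eq:turn}, for any control of the pursuer the separation along $e$ grows at a rate of at least
\begin{equation*}
g(t)=\gamma\cos(\alpha_E+\kappa\tau-\kappa t)_+-\cos(\varepsilon-t)_+ .
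\end{equation*}
Equality holds on $[0,\tau]$ if $u=1$. By \eqref{eq:small}, $g'\ge\gamma\kappa\sin(\alpha_0/2)-\varepsilon>0$ on $[0,\varepsilon]$, and $g$ is nondecreasing afterward. Since $g(\tau)=0$, the integral of $g$ over $[0,t]$ is least at $t=\tau$. So the separation along $e$ is always at least $\ell$.

Now let the pursuer use $u=1$ against an arbitrary control of the evader. The relative position $\hat r$ at time $\tau$ differs from $\ell e$ by at most $\gamma\kappa\tau^2$. By \eqref{eq:small}, its direction $\hat e$ is within $\alpha_0/2$ of $e$. The clockwise angle from the evader's initial velocity to $\hat e$ then lies in $(\kappa\tau,\pi)$. By \eqref{eq:turn}, the control $v=1$ maximizes the evader's advance along $\hat e$ up to time $\tau$. Hence $|\hat r|=(\hat e,\hat r)\le(\hat e,\ell e)\le\ell$.

Finally, $f'(\tau)=2\ell g(\tau)=0$, $f''(\tau)=2|\dot r(\tau)|^2+2\ell g'(\tau)>0$, and $|\dot r|\ge\gamma-1$. So $\tau$ continues analytically to nearby states, with \eqref{eq:regular}. For these states, the values of $\ell$, $\alpha_P$, $\tau$ at the closest approach still satisfy the strict inequalities \eqref{eq:small}, and the same argument applies. \qed
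\end{proof}

The gradient of $\ell_\mathcal{P}$ in $(x,y)$ is the unit vector $e$. In this open set, the surface $\ell_\mathcal{P}=\ell$ therefore separates capture from escape and is a piece of the barrier. Any description of these pieces that recovers the capture radius from the state must coincide with $\ell_\mathcal{P}$. By Theorem~\ref{th:gtc}, it is explicit exactly when $\kappa$ is rational.

\section{Conclusions}\label{sec:conclusions}

The description in \cite{bg} can be improved in two ways. The root $q_\ell$ can be removed from the parametrization of the dispersal line, and the central arc can be parametrized with a single function of one variable that serves all capture radii. Some such function is necessary, since for no capture radius does the central arc have an explicit parametrization. If the heading is kept as the parameter, no finite collection of smooth functions of one variable serves an interval of radii. The form $\ell=\ell_\mathcal{P}(\boldsymbol z)$ ceases to be explicit for parameters arbitrarily close to those of identical cars.

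These results concern exact finite formulas. They do not restrict approximations, infinite series, or definite integrals over an auxiliary variable. They also leave intact the elementary equations $\ell=\ell_\mathcal{P}(\boldsymbol z)$ of the GTIC in the full state space. Theorem~\ref{th:fixed}(ii) says that the heading cannot be eliminated from the two such equations that define the central arc.

It remains open whether the switching surfaces of the optimal feedback for unequal cars have elementary implicit equations.

\begin{thebibliography}{99}

\bibitem{isaacs} Isaacs, R.: Differential Games. Wiley, New York (1965)

\bibitem{vincent} Vincent, T.L., Cliff, E.M., Grantham, W.J., Peng, W.Y.: Some aspects of collision avoidance. AIAA J. \textbf{12} (1974)

\bibitem{pachter} Pachter, M., Miloh, T.: The geometric approach to the construction of the barrier surface in differential games. Comput. Math. Appl. \textbf{13} (1987)

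\bibitem{bera} Bera, R., Makkapati, V.R., Kothari, M.: A comprehensive differential game theoretic solution to a game of two cars. J. Optim. Theory Appl. \textbf{174} (2017)

\bibitem{merz} Merz, A.W.: The game of two identical cars. J. Optim. Theory Appl. \textbf{9}, 324--343 (1972)

\bibitem{mitchell} Mitchell, I.: Games of two identical vehicles. Report SUDAAR 740, Stanford University (2001)

\bibitem{molu} Molu, L., Renganathan, V., Cho, N.: HJ-Gauss: a Monte-Carlo HJ reachability scheme. arXiv:2605.18566 (2026)

\bibitem{bg} Buzikov, M., Galyaev, A.: The game of two identical cars: an analytical description of the barrier. arXiv:2206.10199 (2022)

\bibitem{ritt} Ritt, J.F.: Integration in Finite Terms. Columbia University Press, New York (1948)

\bibitem{ros69} Rosenlicht, M.: On the explicit solvability of certain transcendental equations. Publ. Math. IH\'ES \textbf{36}, 15--22 (1969)

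\bibitem{ros76} Rosenlicht, M.: On Liouville's theory of elementary functions. Pacific J. Math. \textbf{65}, 485--492 (1976)

\bibitem{khovanskii} Khovanskii, A.: Topological Galois Theory. Springer, Berlin (2014)

\bibitem{kanel} Kanel-Belov, A., Malistov, A., Zaytsev, R.: Solvability of equations in elementary functions. arXiv:1911.10409 (2019)

\bibitem{jaoui} Jaoui, R., Kirby, J.: Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248 (2025)

\bibitem{ax} Ax, J.: On Schanuel's conjectures. Ann. of Math. \textbf{93}, 252--268 (1971)

\bibitem{wits} Witsenhausen's counterexample: the optimal controller is either linear or has no closed form. Preprint, arXiv:2612.45026

\bibitem{risch} Risch, R.H.: Implicitly elementary integrals. Proc. Amer. Math. Soc. \textbf{57}, 1--7 (1976)

\bibitem{kolmogorov} Kolmogorov, A.N.: On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR \textbf{114}, 953--956 (1957)

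\bibitem{ostrowski} Ostrowski, A.: \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. Math. Z. \textbf{8}, 241--298 (1920)

\bibitem{beloshapka} Beloshapka, V.K.: Analytic complexity of functions of two variables. Russ. J. Math. Phys. \textbf{14} (2007)

\bibitem{stepanova} Stepanova, M.A.: Analytic complexity of differential algebraic functions. Sb. Math. \textbf{210}, 1774--1787 (2019)

\bibitem{lin} Lin, F.-C.: Schanuel's conjecture implies Ritt's conjectures. Chinese J. Math. \textbf{11} (1983)

\bibitem{chow} Chow, T.Y.: What is a closed-form number? Amer. Math. Monthly \textbf{106}, 440--448 (1999)

\end{thebibliography}

\end{document}
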